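\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\preds}{\mathcal{G}}
\newcommand{\curves}{\mathcal{Z}}
\newcommand{\menu}{\mathcal{M}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\jet}{\operatorname{jet}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\CP}{\mathrm{CP}}

\title{Gap-Free Local Agreements for Multi-Robot Coordination from Rest in Static Scenes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
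\maketitle

\begin{abstract}
The search space of multi-robot optimal control grows exponentially with the team. Deshpande, Edwards, and How recently decentralized this search by a negotiation over dispersive trees. Their certificate of near-optimality requires the negotiation to quiesce, and it contains a gap that is known only afterwards. We show that this gap can be proportional to the team size at arbitrarily fine resolution, and give a protocol that replaces it by a small loss chosen in advance. We assume additive costs, a fixed horizon, bounded robot density, and constraints of bounded range, together with at most one team-wide connectivity constraint. Each robot sends one message, and neither the communication radius nor the work of a robot depends on the team size. If the robots start at rest in a static scene and their dynamics can be slowed down, the result costs at most $O(\eta)$ more per robot than any smooth plan with a fixed input margin and constraint margin $\gamma$. For moving starts and changing scenes, the guarantee holds against those plans that are a bounded deformation of a given feasible plan. In the static case without connectivity, the radius is $O(1/(\gamma\eta))$, which we prove optimal, and the exponent of the work has the optimal order in $\eta$ under Gap-ETH. With connectivity, the radius is $2^{O(\gamma^{-1}\log\gamma^{-1})}/\eta$, and for general link models an exponential dependence on $1/\gamma$ is necessary.
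\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns a team of $N$ differentially flat robots that minimizes a joint cost over a finite horizon, under hard constraints on groups of robots. We ask how far a robot must communicate, and how much it must compute, for the team to be sure of a near-optimal plan. Planners that search the composite space provide such assurance at a cost exponential in $N$~\cite{dayan,ahs}. Planners in which each robot replans around its peers scale well~\cite{ego,mader}, but do not bound their distance from the joint optimum.

Deshpande, Edwards, and How~\cite{deh} brought these approaches closer together. In their protocol, WarpWeaver, each robot searches its own dispersive forward tree~\cite{dft} under prices set by a common linear program. Their main theorem implies that, if the negotiation quiesces, the committed plan $c$ satisfies
\begin{equation}
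\label{eq:old}
  \Phi(c) \le \Phi(z) + L_{\Phi}\rho + \Gamma
\end{equation}
for every plan $z$ that is robust at the search resolution $\rho$. Here $\Phi$ is the joint cost, $L_{\Phi}$ is its Lipschitz constant, and $\Gamma$ is the excess of $\Phi(c)$ over the value of the linear program.

Three questions remain. First, $\Gamma$ has no a priori bound, although it was nonpositive in the simulations of~\cite{deh}. Second, no bound is given on the time to quiescence, which those simulations seldom reach at $N=50$. Third, every robot broadcasts to the whole team and solves a program that involves all of it.

We address all three for additive costs and spatially local interactions. Our protocol cuts the team into bounded clusters along sparsely populated shells. The robots on the cuts keep a known feasible plan, and each cluster is optimized separately. The difficulty is that a robot held on a cut may block a second robot, which blocks a third, and so on through the cluster. We show that the constraint margin absorbs this cascade, since a robust plan can be executed on clocks that slow down gradually toward the cuts. Connectivity needs a further argument, as robots on different clocks may rely on different spanning trees.

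\smallskip
Our contributions are as follows.

\noindent $\bullet$~\textbf{The gap does not vanish with the resolution.} For planar single integrators, the error term $L_\Phi\rho+\Gamma$ of \eqref{eq:old} can be at least $N/4$ at every quiescent iteration and every fine resolution (Proposition~\ref{prop:gap}).

\noindent $\bullet$~\textbf{A local protocol without the gap.} Assume additive costs, a fixed horizon, bounded density, and constraints of bounded range. For any $\eta>0$, one exchange of messages yields
\begin{equation}
\label{eq:new}
  \Phi(c) \le \Phi(z) + L_{\Phi}(\rho+\eta),
\end{equation}
with a radius and a work per robot independent of $N$ (Theorem~\ref{thm:main}). In general, $z$ ranges over the robust plans within a bounded deformation of the known feasible plan. For robots that start at rest in a static scene and can be slowed down, $z$ ranges over all the robust plans of \eqref{eq:old} (Corollary~\ref{cor:static}).

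\noindent $\bullet$~\textbf{Team-wide connectivity from local information.} These conclusions persist when the communication graph of the whole team must also stay connected. No link is prescribed, and $z$ may change its spanning tree freely.

\noindent $\bullet$~\textbf{Lower bounds.} For static problems with margin $\gamma$, our radius $O(1/(\gamma\eta))$ without connectivity is optimal. With connectivity, general link models require a radius exponential in $1/\gamma$. Under Gap-ETH, the exponent of our work for general bounded-range constraints has the optimal order in $\eta$ (Theorem~\ref{thm:lower}). No radius independent of $N$ suffices for the full problem class of~\cite{deh} (Proposition~\ref{prop:necessary}).

\smallskip
The bound \eqref{eq:old} needs none of our additional assumptions, and WarpWeaver runs in real time. Our results are theoretical and have large constants.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:trees} recalls the certificate \eqref{eq:old} and examines its gap. Section~\ref{sec:local} develops the protocol, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

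\section{Related Work}
\label{sec:related}

We review the guarantees available for multi-robot planning and the techniques on which our proofs draw.

\subsection{Guarantees for Multi-Robot Motion Planning}

Tensor products of finite roadmaps contain near-optimal geometric plans~\cite{dayan}. For $N$ squares or discs in a polygonal environment with $v$ vertices, Agarwal, Holmgren, and Steiger~\cite{ahs} approximate the shortest plan with clearance $\epsilon$ in time $(N/\epsilon)^{O(N^2)}v^{O(N)}$. They need no bound on the horizon but treat $N$ as a constant, whereas we fix the horizon and let $N$ grow. For many well-separated robots without obstacles, the makespan admits a constant-factor approximation~\cite{demaine}. The recent TAKT framework~\cite{takt} plans for about a thousand double integrators, and its guarantees concern feasibility. DeWeese, Li, and Qu~\cite{deweese} bound the loss from planning in spatially separated groups in a discounted model of lifelong path finding. Our clusters need not be separated.

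\subsection{Decentralized Optimization and Connectivity}

The closest work is~\cite{deh}, whose model and robustness margins we adopt. It uses column generation, in which an integrality gap is ordinarily closed by branching~\cite{barnhart}, at a possibly exponential cost. For convex multi-agent problems, Brown et al.~\cite{brown} bound the information radius needed for a given accuracy. Connectivity is commonly maintained by preserving chosen links or by estimating the algebraic connectivity of the team~\cite{zavlanos}. These mechanisms enforce the constraint without bounding the loss in cost.

\subsection{Shifting and Interpolation}

Our cuts are a local form of the shifting technique of Hochbaum and Maass~\cite{hm} and Baker~\cite{baker}. Mezei, Wrochna, and \v{Z}ivn\'y~\cite{mwz} extended shifting to hard constraints by interpolating between solutions across consecutive layers, and our treatment of bounded-range constraints follows this idea. Their interpolation comes from a property of a fixed finite constraint language, called diagonalisability. Ours comes from retiming trajectories, starting with the uniform time scaling of Hollerbach~\cite{hollerbach}, and it also accommodates a constraint on all $N$ robots. Our radius lower bounds use indistinguishability, as is usual in distributed computing~\cite{linial}. Our work lower bound embeds a formula in a grid by long wires, following the lower bounds for geometric approximation schemes in~\cite{marx,knw,cko}.

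\section{Problem Formulation}
\label{sec:problem}

Robot $i\in\{1,\dots,N\}$ obeys $\dot x^i=f^i(x^i,u^i)$ with $u^i$ in a compact set $U_i$. We keep the flatness assumptions of~\cite[Sec.~III-B]{deh}. Thus a trajectory is described by its flat output $z^i$, and the state is equivalent to $\jet z^i$, the list of the outputs and their derivatives of order below the flat indices. The input is a function of the jet and the next derivatives. An output curve is \emph{admissible} if it starts at the given initial jet, stays in the regular domain of the flatness maps, and has its input in $U_i$ almost everywhere.

The position $p^i\in\R^n$, $n\in\{2,3\}$, consists of $n$ coordinates of $z^i$. Norms and distances are maximum norms unless stated otherwise. For an integer horizon $T$, we write
\[
  d(z,z') := \sup_{t\in[0,T]}\|\jet z(t)-\jet z'(t)\|.
\]
The joint optimal control problem over admissible curves is
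\begin{equation}
\label{eq:jocp}
\begin{aligned}
  \min_{z^{1},\dots,z^N}\quad & \Phi(z):=\textstyle\sum_i J_i(z^i)\\
  \text{s.t.}\quad & g(z^i)\ge0 && \forall g\in\preds_i,\ \forall i,\\
  & g\bigl((z^i)_{i\in e}\bigr)\ge0 && \forall g\in\preds_e,\ \forall e,
\end{aligned}
\end{equation}
where $e$ ranges over groups of robots. The first three assumptions are those of~\cite{deh}, specialized to a sum of costs.

\smallskip
\noindent (i) \textbf{Costs:} Each $J_i$ is a sum of $(L_J/T)$-Lipschitz stage costs over the unit time windows. It is therefore $L_J$-Lipschitz, and we set $L_\Phi:=NL_J$.

\smallskip
\noindent (ii) \textbf{Individual predicates:} Each $g\in\preds_i$ is a minimum, over the windows, of $L_\preds$-Lipschitz functions of the jet curve on that window.

\smallskip
\noindent (iii) \textbf{Joint predicates:} Each $g\in\preds_e$ has the form $\min_t\psi_t((\jet z^i(t))_{i\in e})$, where every $\psi_t$ is $L_\preds$-Lipschitz.

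\smallskip
We add two geometric assumptions. They involve a range $D$ and the derivative bound $M$ of Section~\ref{sec:trees}.

\smallskip
\noindent (iv) \textbf{Range:} A joint predicate has \emph{bounded range} if its members start within $D$ of one another, or if $\psi_t\ge0$ whenever two of its members are more than $D$ apart. All joint predicates have bounded range, except possibly one \emph{connectivity predicate}
\[
  \psi(\xi^1,\dots,\xi^N)=\max_{\tree}\ \min_{\{i,i'\}\in\tree}\ell_{ii'}(\xi^i,\xi^{i'}).
\]
Here $\tree$ ranges over the spanning trees on the team. The link margins $\ell_{ii'}$ are $L_\preds$-Lipschitz, independent of time, and negative when the two positions are more than $D$ apart. A link is \emph{alive} when its margin is nonnegative.

\smallskip
\noindent (v) \textbf{Density:} Two robots are \emph{neighbors} if they start within $R:=D+4MT$ of each other. Every robot has at most $\Delta-1$ neighbors. A group of pairwise neighbors is a \emph{clique}.

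\subsection{Examples}

\begin{example}[Kinodynamic planning]
Let $J_i$ measure the distance to a goal region, let $\preds_i$ encode free space, speed limits, and terminal rest, and let the joint predicates separate the bodies. Then (iv) holds with $D$ the largest body diameter. If the bodies contain balls of a fixed radius, (v) follows by packing. Tethers and formation tolerances among nearby robots also have bounded range.
\end{example}

\begin{example}[Connectivity maintenance]
Let a link require both proximity and a line of sight among fixed obstacles, as in~\cite[Example~2]{deh}. Then (iv) holds once $D$ is also at least the radio range. We count a base station as a robot of zero cost with a single, constant curve, to which no condition on dynamics applies.
\end{example}

\section{Dispersive Trees and the Quiescent Certificate}
\label{sec:trees}

This section collects what we use from~\cite{dft,deh}, and then shows that the gap in \eqref{eq:old} can be large.

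An output curve is \emph{$M$-smooth} if its derivatives, from the first up to the flat indices, are bounded by $M$. Its jet is then $M$-Lipschitz in time. The eroded input set $U_i^{\varepsilon}$ consists of the inputs whose $\varepsilon$-ball lies in $U_i$. Fix constants $M_i$ and $\varepsilon_i$, finite dispersive command sets $\A_i$, and pruning radii as in~\cite[Sec.~V-B]{deh}. They determine a search resolution $\rho$, which tends to zero as the commands and the pruning are refined. Let $M:=\max_iM_i$. Fix also a length $S\in(0,1]$ and a time step $h$ with $1/h\in\mathbb N$. The intervals $I_j:=[jh,(j+1)h]$, $0\le j<T/h$, are the \emph{substeps}.

\begin{definition}[Robust solutions, columns, and agreements]
\label{def:robust}
(i) A \emph{reference curve} of robot $i$ is an admissible $M_i$-smooth curve with input in $U_i^{\varepsilon_i}$. The set $\curves_i$ consists of the reference curves with $g\ge L_\preds\rho$ for all $g\in\preds_i$.

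(ii) A \emph{robust solution} is a tuple $z\in\prod_i\curves_i$ on which every joint predicate is at least $L_\preds(\rho+S+Mh)$.

(iii) A \emph{column} of robot $i$ is a command sequence in $\A_i^T$ whose output curve is $2M$-smooth and satisfies $\preds_i$. We identify it with this curve. An \emph{agreement} is a choice of one column per robot that satisfies all joint predicates.
\end{definition}

The robust solutions are exactly the comparison class of~\cite[Thm.~2]{deh}. Our protocol uses the following property of dispersive trees.

\begin{lemma}[{\cite[Thm.~1 and proof of Prop.~1]{deh}}]
\label{lem:track}
For every $z\in\curves_i$, robot $i$ has a column $c$ with $d(c,z)\le\rho$.
\end{lemma}

WarpWeaver partitions each jet space into cells of diameter at most $S$. A tuple $(\kappa_i)_{i\in e}$ of cells is \emph{forbidden} on a substep if a predicate of the group $e$ has $\psi_t<0$ somewhere on their product during that substep. Given a pool $Q$ of columns, the program $\LP(Q)$ gives each robot a probability distribution on its columns so as to minimize the expected cost. Each forbidden tuple contributes a row $f$, which bounds the expected number of members that visit their cells by $b_f:=|e|-1$, up to a penalized slack. An optimal dual solution consists of numbers $\beta_i$ and prices $\mu_f\ge0$ with
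\begin{equation}
\label{eq:dual}
  \LP(Q)=\textstyle\sum_i\beta_i-\sum_f b_f\mu_f .
\end{equation}
The reduced cost of a column of robot $i$ is its cost, plus the prices of the rows whose cell it visits, minus $\beta_i$. Let $\hat J_i$ be the least reduced cost found by the tree search of robot $i$. By~\cite[Prop.~4]{deh}, every $z\in\curves_i$ satisfies
\begin{equation}
\label{eq:priced}
  \hat J_i\le J_i(z)+L_J\rho+\textstyle\sum_f\mu_f\,\chi_{i,f}(z)-\beta_i .
\end{equation}
Here $\chi_{i,f}(z)$ is $1$ if robot $i$ belongs to the group of $f$ and $\jet z$ comes within $\rho$ of a point of $\kappa_i$ during the substep of $f$, and is $0$ otherwise. An iteration is \emph{quiescent} if all $\hat J_i\ge0$ and the robots endorse a common agreement from $Q$.

\begin{theorem}[{\cite[Thm.~2 and Prop.~5]{deh}}]
\label{thm:old}
An agreement $c$ committed at a quiescent iteration satisfies \eqref{eq:old} for every robust solution $z$, with $\Gamma:=\Phi(c)-\LP(Q)$.
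\end{theorem}

All our counterexamples use \emph{standard robots}. These are single integrators $\dot p=u$, $\|u\|\le3$, with $\varepsilon_i=1$, $M_i=2$, $T=1$, $L_J=1$, and $L_\preds=2$.

\begin{proposition}
\label{prop:gap}
For every even $N$, there is a planar instance with $N$ standard robots, constrained only by pairwise separation, such that the following hold whenever $\rho+S+Mh\le1/6$.

(i) Every quiescent iteration has $L_\Phi\rho+\Gamma\ge N/4$.

(ii) If each command set contains three specified constant controls, then some pool is quiescent under an optimal dual solution, although all its agreements cost at least $N/3$ more than a robust solution.
\end{proposition}

Since $L_\Phi\rho\le N/6$ here, part (ii) shows that $\Gamma$ cannot be deleted from Theorem~\ref{thm:old}. We therefore select the agreement in a different way.

\section{Local Agreements for Near-Optimal Coordination}
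\label{sec:local}

\subsection{Overview}

Section~\ref{sec:deform} measures how far a robust solution lies from a known agreement, and bounds this distance independently of $N$ for static problems. Section~\ref{sec:exist} shows that the team can be divided into independent clusters at a loss charged to the robots on the cuts. Section~\ref{sec:protocol} chooses sparse cuts from local information and states the main theorem.

\subsection{Deformations of the Incumbent}
\label{sec:deform}

As in~\cite[Prop.~5]{deh}, the robots begin with an agreement $c_0$, the \emph{incumbent}. If there is a connectivity predicate, let $E_j$ be the set of links that are alive throughout $I_j$ under $c_0$. We then require of an incumbent that each $E_j$ connect the team. This is automatic when $c_0$ keeps the robots still.

\begin{definition}[Deformation]
A robust solution $z$ lies \emph{within $k$ steps} of the incumbent if there are robust solutions $z_1,\dots,z_k=z$ such that, with $z_0:=c_0$,
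\[
  d(z^i_{m-1},z^i_m)\le S/2\qquad\forall i,\quad 1\le m\le k .
\]
\end{definition}

All robots may change in every step, and the intermediate costs are unrestricted. The protocol never computes a deformation.

\begin{definition}[Static problem]
\label{def:static}
A problem is \emph{static} if it satisfies the following conditions. All derivatives in the initial jets vanish, and the incumbent keeps the robots still. Each joint predicate has a function $\psi$ that depends on neither time nor output derivatives. Each individual predicate is of this same form, or is a limit $\min_t(b-\|z^{(q)}(t)\|)$ on a derivative in the jet. Finally, the dynamics can be slowed down in one of two senses.

(a) For each robot, the regular values of the output and its derivatives that give an input in $U_i^{\varepsilon_i}$ are closed under multiplying every derivative of order $q$ by $\theta^q$, for each $\theta\in(0,1]$.

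(b) The robots are double integrators with $\|\ddot p^i\|\le\bar a$, $M_i=M$, and $\varepsilon_i=\varepsilon<\bar a$. In this case they carry, as a further individual predicate, the terminal rest condition $\bar v-\|\dot p^i(T)\|\ge0$, with $\bar v>L_\preds\rho$.
\end{definition}

Case (a) includes the integrator chains $p^{(q)}=u$ of any order, when $U_i$ is convex and $0\in U_i^{\varepsilon_i}$. It also includes fully actuated frictionless mechanical systems with convex $U_i$ whose gravity term $G(z)$ lies in $U_i^{\varepsilon_i}$, because slowing down replaces the input $u$ by $\theta^2u+(1-\theta^2)G(z)$~\cite{hollerbach}. Uniform slowing can destroy terminal rest, so case (b) requires a different family of clocks.

\begin{proposition}
\label{prop:retime}
In a static problem, every robust solution lies within $\lceil2\Lambda/S\rceil$ steps of the incumbent. In case (a), $\Lambda:=M(T+\bar r)$, where $\bar r$ is the largest flat index. In case (b), $\Lambda:=4M(T+\bar v/A)$, where $A:=\min\{\bar a-\varepsilon,M\}$.
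\end{proposition}

\subsection{Existence of Near-Optimal Cluster Agreements}
\label{sec:exist}

Each robot first reduces its columns to a \emph{menu} $\menu_i$. It scans them by increasing cost, and keeps a column if it is more than $S/2$ away from all those already kept. It then adds $c_0^i$.

\begin{lemma}
\label{lem:menu}
For every $z\in\curves_i$, some $c\in\menu_i$ satisfies $d(c,z)\le\rho+S/2$ and $J_i(c)\le J_i(z)+L_J\rho$. Moreover,
\[
  |\menu_i|\le C:=1+3^{\bar n\lceil16MT/S\rceil},
\]
where $\bar n$ is the largest jet dimension.
\end{lemma}

Now partition the team into \emph{clusters}. The \emph{fence} $F$ is the set of robots with a neighbor in another cluster.

\begin{definition}[Cluster problem]
For a cluster $V$, the problem $\CP(V)$ minimizes $\sum_{i\in V}J_i(c^i)$ over $c^i\in\menu_i$, subject to the following constraints.

(C1) Every $i\in F\cap V$ takes $c^i=c_0^i$.

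(C2) Every bounded-range predicate on a clique in $V$ holds.

(C3) If there is a connectivity predicate, then for every $j$ and every link of $E_j$ with both ends in $V$, these ends are joined by a path in $V$ whose links are alive throughout $I_j$.
\end{definition}

Constraint (C3) allows a cluster to drop any internal link for which it supplies a detour. It does not ask the cluster itself to be connected.

\begin{proposition}
\label{prop:glue}
Assume (i)--(v), and fix an incumbent and a partition.

(i) The incumbent is feasible for every cluster problem. Any feasible solutions of the cluster problems together form an agreement.

(ii) For every robust solution $z$ within $k$ steps of the incumbent, there is a set $X$ of robots such that the optimal values satisfy
\begin{equation}
\label{eq:glue}
  \sum_V\CP(V)\le\Phi(z)+L_\Phi\rho+3MTL_J|X| .
\end{equation}
Without a connectivity predicate, $X$ is the set of robots at distance less than $k$ from $F$ in the neighbor graph. With one, $|X|\le B^k|F|$, where $B:=\Delta(1+2T/h)$.
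\end{proposition}

The proof assigns each robot to a stage of the deformation, with the fence at stage $0$ and neighbors at most one stage apart. For connectivity, we advance the team one stage at a time. Deleting the robots already held back splits the next spanning tree into few components. A few old links therefore restore all the connections that the clusters need, and we hold back the ends of these links as well.

\subsection{Protocol and Near-Optimality Guarantee}
\label{sec:protocol}

It remains to find a partition with bounded clusters and a small set $X$. Given $k\ge1$ and $\eta\in(0,1]$, set
\[
  (w,K):=\begin{cases}
  \bigl(k,\ \lceil3\cdot2^nMT/\eta\rceil\bigr)&\text{without connectivity},\\
  \bigl(1,\ \lceil3\cdot2^nMTB^k/\eta\rceil\bigr)&\text{with connectivity},
  \end{cases}
\]
and $\lambda:=3wKR$. The robots share a coordinate frame. Around each \emph{center} $q\in2\lambda\Z^n$, consider the $K$ shells
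\begin{equation}
\label{eq:shell}
\begin{gathered}
  \bigl\{p:\ \bigl|\,\|p-q\|-s\,\bigr|\le wR\bigr\},\\
  s=\lambda+3\bigl(a-\tfrac12\bigr)wR,\qquad a=1,\dots,K .
\end{gathered}
\end{equation}
Let $s_q$ be the radius of the shell that contains the fewest starts, with ties going to the smallest radius. The \emph{label} of robot $i$ is the lexicographically first center $q$ with $\|p^i(0)-q\|\le s_q$. It exists because every point lies within $\lambda$ of a center. Robots with the same label form a cluster. Algorithm~\ref{alg:main} states the resulting protocol.

\begin{algorithm}[t]
\caption{Local agreement at robot $i$}
\label{alg:main}
\begin{algorithmic}[1]
\Require Incumbent column $c_0^i$, steps $k$, accuracy $\eta$
\State Build the menu $\menu_i$
\State Send $p^i(0)$, $c_0^i$, the menu with its costs, and the predicates and link margins shared with neighbors to all robots that start within $9\lambda$
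\State Receive the messages of these robots
\State Compute the cluster $V$ of robot $i$ and the set $F\cap V$
\State Solve $\CP(V)$, breaking ties by a common rule
\State Commit the column assigned to robot $i$
\end{algorithmic}
\end{algorithm}

Under the bounded message delay assumed in~\cite{deh}, a robot waits for a single exchange. We measure work in arithmetic operations and in evaluations of a cost, a distance, a predicate, or a link margin on given columns. Predicates on the same group are merged by taking their minimum. The constants in $O(\cdot)$ depend only on $M$, $T$, $D$, $\Delta$, $\bar n$, and, for static problems, $\Lambda$.

\begin{theorem}
\label{thm:main}
Assume (i)--(v), and fix an incumbent $c_0$, an integer $k\ge1$, and $\eta\in(0,1]$. Algorithm~\ref{alg:main} commits an agreement $c$ with $\Phi(c)\le\Phi(c_0)$ and
\[
  \Phi(c)\le\Phi(z)+L_\Phi(\rho+\eta)
\]
for every robust solution $z$ within $k$ steps of the incumbent. Robot $i$ builds its menu with $|\A_i|^{O(1)}2^{O(1/S)}$ work and sends one message with $2^{O(1/S)}$ columns.

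(i) Without a connectivity predicate, the communication radius is $O(k/\eta)$, and the remaining work per robot is $2^{O(S^{-1}(k/\eta)^{n-1})}$.

(ii) With a connectivity predicate, the radius is $O(B^k/\eta)$, and the remaining work per robot is $2^{O(S^{-1}(B^k/\eta)^{n})}$.
\end{theorem}

To compare with arbitrary planners, we express the guarantee without reference to command sets.

\begin{definition}[Accuracy and radius]
A planner is \emph{$(\gamma,\eta)$-accurate} if it always returns a feasible solution of \eqref{eq:jocp}, with expected cost at most $\Phi(z)+L_\Phi\eta$ for every tuple $z$ of reference curves on which all predicates are at least $L_\preds\gamma$. It has \emph{radius} $r$ if the curve of each robot depends only on $N$, on shared random bits, and on the data of the robots that start within $r$ of it. The data of a robot are its dynamics, start, cost, predicates, link margins, and incumbent column.
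\end{definition}

\begin{corollary}
\label{cor:static}
For static problems satisfying (i)--(v), Algorithm~\ref{alg:main} with $k=\lceil2\Lambda/S\rceil$ attains \eqref{eq:new} for every robust solution. For $\gamma,\eta\in(0,1/2]$, suitable resolutions make it a deterministic $(\gamma,\eta)$-accurate planner with

(i) radius $O(1/(\gamma\eta))$ and work $2^{O(\gamma^{-n}\eta^{1-n})}$ per robot, if there is no connectivity predicate;

(ii) radius $2^{O(\gamma^{-1}\log\gamma^{-1})}/\eta$ and work per robot independent of $N$, if there is one.
\end{corollary}

\begin{remark}
(i) A solution that is robust at the resolution $\rho$ is also robust at $\rho/2$. For static problems, commands of resolution $\rho/2$ and the choice $\eta=\rho/2$ thus give exactly \eqref{eq:old} with $\Gamma$ deleted. The total work is linear in $N$.

(ii) The protocol never increases the cost. If its incumbent is a quiesced agreement of WarpWeaver, the certificate \eqref{eq:old} therefore remains valid for the output, in addition to Theorem~\ref{thm:main}.
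\end{remark}

\section{Lower Bounds on Radius and Work}
\label{sec:lower}

The following bounds apply to all planners, whether or not they use trees, prices, or clusters.

For the work bound we use the Gap Exponential Time Hypothesis (Gap-ETH)~\cite{dinur,mr}. Combined with the linear-size reduction of~\cite{py}, it gives constants $c_{\mathrm G},\delta>0$ with the following property. Consider formulas with $m$ clauses of at most three literals, in which each variable occurs a bounded number of times. No algorithm running in time $O(2^{c_{\mathrm G}m})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses.

\begin{theorem}
\label{thm:lower}
There are constants $D$, $\Delta$, and $c_*,\eta_0>0$ such that the following hold for static problems with standard robots that satisfy (i)--(v), for $\gamma\le1/24$ and $\eta\le\eta_0$.

(i) Every $(\gamma,\eta)$-accurate planner has radius at least $1/(128\gamma\eta)$, even if the only joint predicates are pairwise separation.

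(ii) If a connectivity predicate with general link margins is allowed, every such planner has radius at least $c_*2^{1/(12\gamma)}$.

(iii) Assume Gap-ETH, fix a rational $\gamma$, and allow general bounded-range predicates. No deterministic planner that takes $\eta$ as input is $(\gamma,\eta)$-accurate and computes its plan and its cost in total time $2^{c_*(\gamma\eta)^{1-n}}N^{O(1)}$.
\end{theorem}

The optimal radius without connectivity is thus $\Theta(1/(\gamma\eta))$. With connectivity and a fixed small $\eta$, the upper and lower bounds differ by a logarithmic factor in the exponent. For fixed $\gamma$, the exponent of the work without connectivity is $\Theta(\eta^{1-n})$ under Gap-ETH.

The model of~\cite{deh} also permits the cost $\Phi=\max_iJ_i$, for which $L_\Phi=L_J$, and arbitrary time-dependent predicates. Corollary~\ref{cor:static} extends to neither.

\begin{proposition}
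\label{prop:necessary}
Let $\gamma\le1/24$ and $\eta<1/4$, and consider standard robots under pairwise separation, with bounded density and a given incumbent. No planner whose radius is independent of $N$ is $(\gamma,\eta)$-accurate on either of the following classes:

(i) static problems with the cost $\max_iJ_i$;

(ii) problems with additive cost and individual predicates on the terminal position.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

We showed that quiescence of a priced negotiation does not imply near-optimality, and gave a protocol whose loss is fixed in advance. For static problems with additive costs, a fixed horizon, bounded density, and bounded-range constraints, it competes with every robust solution after one local exchange, even under an additional team-wide connectivity constraint. Without connectivity, its radius has the optimal order in the margin and the accuracy.

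The main limitation is the size of the cluster problems, which is independent of the team but far beyond a real-time budget at fine accuracy. We have not implemented the protocol. By Proposition~\ref{prop:glue}(i), a faster heuristic may solve the cluster problems without endangering feasibility, and its errors then add to the bound. It remains open whether the factor $1/\gamma$ between our two work exponents can be removed, and whether line-of-sight links already force an exponential radius.

\appendices
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:gap}}

Write $\gamma:=\rho+S+Mh\le1/6$. The robots are unit squares, with the separation function $\psi=\|p-p'\|-1$. The instance consists of $N/2$ copies of one pair, translated by multiples of $20$ along the first axis. The robots of a pair start at $(2s,0)$, $s=\pm1$. Each pays its terminal distance to the set $\{(0,1/4),(0,-1/4)\}$.

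In any agreement, the two terminal positions are at least $1$ apart. The goal set has diameter $1/2$, so the pair pays at least $1/2$. Hence $\Phi(c)\ge N/4$.

The robot starting at $(2s,0)$ has two curves of zero cost in $\curves_i$,
\[
  z^{i,\pm}(t)=\bigl(2s(1-t),\ \pm t/4\bigr).
\]
Let $\bar\chi_{i,f}$ be the average of $\chi_{i,f}$ over these two curves. We claim that every row $f$, with group $\{i,i'\}$, satisfies
\begin{equation}
\label{eq:half}
  \bar\chi_{i,f}+\bar\chi_{i',f}\le1 .
\end{equation}
Otherwise both terms are positive and one of them, say the first, equals $1$. Whenever $\chi_{i,f}(z)=1$, every point of $\kappa_i$ lies within $S+\rho+Mh=\gamma$ of $z(t)$, for every $t$ in the substep. If $i$ and $i'$ belong to different pairs, their cells are therefore more than $1$ apart. If they belong to the same pair, then $\kappa_i$ is within $\gamma$ of both $z^{i,+}(t)$ and $z^{i,-}(t)$, which gives $t\le4\gamma$. The first coordinates of points of $\kappa_i$ and $\kappa_{i'}$ then differ by at least
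\[
  4(1-t)-2\gamma\ge4-18\gamma\ge1 .
\]
In both cases the tuple is not forbidden. This proves \eqref{eq:half}.

(i) Average \eqref{eq:priced} over the two curves and sum over the robots. By \eqref{eq:half}, \eqref{eq:dual}, and $b_f=1$, quiescence gives
\[
  0\le\sum_i\hat J_i\le L_\Phi\rho+\sum_f\mu_f-\sum_i\beta_i=L_\Phi\rho-\LP(Q).
\]
Thus $\Gamma\ge N/4-L_\Phi\rho$.

(ii) Let the pool contain, for each robot, the stationary curve and the two curves $z^{i,\pm}$. All three have constant controls. By \eqref{eq:half}, weight $1/2$ on each moving curve satisfies all rows. Costs are nonnegative, so $\LP(Q)=0$ and $(\beta,\mu)=0$ is an optimal dual solution. Under it, all reduced costs are nonnegative, and the pool is quiescent.

Two moving curves of a pair end at most $1/2$ apart. Every agreement from the pool thus leaves one robot of each pair still, and costs at least $N$. Moving straight to $(s(1/2+\gamma),0)$ is a robust solution, of cost $N(1/2+\gamma)\le2N/3$.

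\subsection{Proof of Proposition~\ref{prop:retime}}

Let $z$ be robust, and let $\sigma:[0,T]\to[0,T]$ be a clock common to all robots. The retimed team $z\circ\sigma$ visits only output configurations that $z$ visits. It therefore keeps the margins of all predicates that depend on neither time nor derivatives. It suffices to construct a family of such clocks, from $\sigma\equiv0$ to the identity, with two properties. First, every nonzero clock gives reference curves that keep the margins of the remaining predicates. Second, the retimed jets are $\Lambda$-Lipschitz in a parameter ranging over $[0,1]$. Dividing this range into $\lceil2\Lambda/S\rceil$ equal parts then gives the deformation.

\emph{Case (a).} Take $\sigma_\theta(t)=\theta t$. The derivative of order $q$ of a retimed output is $\theta^qz^{(q)}(\theta t)$. The initial jet is unchanged, since its derivatives vanish. For $\theta>0$, the input lies in $U_i^{\varepsilon_i}$ by assumption, and no bound on a derivative is worsened. Each jet coordinate is Lipschitz in $\theta$ with constant at most $qM+MT\le\Lambda$.

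\emph{Case (b).} Let $v:=\bar v-L_\preds\rho>0$ and $T':=T+v/A$. The curve $p$ of each robot has $\|\ddot p\|\le A$ and $\|\dot p(T)\|\le v$, so that
\begin{equation}
\label{eq:speed}
  \|\dot p(s)\|\le A(T'-s),\qquad 0\le s\le T .
\end{equation}
For $\phi\in[0,\pi/2]$, define
\[
\begin{gathered}
  \omega(t):=\bigl(\max\{T'\sin\phi-t,\,0\},\ T'\cos\phi\bigr),\\
  y:=\|\omega\|_2,\qquad\sigma:=T'-y .
\end{gathered}
\]
The vector $\omega$ does not vanish on $[0,T]$, because $T<T'$. We have $\sigma(0)=0$ and $\dot\sigma=\omega_1/y\in[0,1]$, so $0\le\sigma(t)\le t$. The clock is zero for $\phi=0$ and is the identity for $\phi=\pi/2$.

The function $\dot\sigma$ is Lipschitz. For $t>T'\sin\phi$ the retimed robot is still. For $t<T'\sin\phi$ we have $\ddot\sigma=-(1-\dot\sigma^2)/y$, while \eqref{eq:speed} gives $\|\dot p(\sigma)\|\le Ay$. Hence, almost everywhere,
\[
  \|(p\circ\sigma)''\|\le A\dot\sigma^2+Ay\,\frac{1-\dot\sigma^2}{y}=A .
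\]
The retimed velocity $\dot p(\sigma)\dot\sigma$ starts at zero and never exceeds the largest speed of $p$. At time $T$, its norm is at most $A\omega_1(T)\le A(T'-T)=v$. This proves the first property.

For the second, $\omega$ is $T'$-Lipschitz in $\phi$ in the Euclidean norm. Thus $|\partial_\phi\sigma|\le T'$ and $|\partial_\phi\dot\sigma|\le T'/y$ almost everywhere. The retimed position is therefore $MT'$-Lipschitz in $\phi$. The retimed velocity is Lipschitz with constant $AT'+Ay\cdot T'/y\le2MT'$. Rescaling $\phi$ to $[0,1]$ gives the constant $\pi MT'\le\Lambda$.

\subsection{Proof of Lemma~\ref{lem:menu}}

Lemma~\ref{lem:track} gives a column within $\rho$ of $z$, whose cost is at most $J_i(z)+L_J\rho$. The scan either keeps it or has already kept a column within $S/2$ of it that costs no more. This proves the first claim.

Divide $[0,T]$ into $\lceil16MT/S\rceil$ equal intervals. The jet of a column moves by at most $S/8$ in each. At every endpoint, record the cell that contains the jet in a grid of side $S/4$. The first cell is fixed, and each coordinate of the cell index changes by at most one per interval. There are thus at most $C-1$ records. Two columns with the same record are within $S/4+2\cdot S/8=S/2$ of each other, so the scan keeps at most one of them. The incumbent adds one more column.

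\subsection{Proof of Proposition~\ref{prop:glue}}

(i) The incumbent satisfies (C1)--(C3) by definition. Now combine any feasible cluster solutions, and consider a bounded-range predicate on a group $e$.

If $e$ is not a clique, two of its members start more than $R$ apart. Each moves by at most $2MT$, so they remain more than $D$ apart, and the predicate holds by (iv). If $e$ is a clique within one cluster, it holds by (C2). If $e$ is a clique that meets two clusters, each of its members has a neighbor in another cluster. All members then follow the incumbent by (C1), and the predicate holds again.

For connectivity, fix a substep $I_j$. By (iv), each link of $E_j$ joins two neighbors. If they lie in different clusters, both follow the incumbent and the link stays alive. Otherwise (C3) joins them by a path of live links. Since $E_j$ connects the team, the team is connected throughout $I_j$.

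\smallskip
(ii) Let $z_0,\dots,z_k=z$ be a deformation. Call $l:\{1,\dots,N\}\to\{0,\dots,k\}$ a \emph{level function} if it vanishes on $F$ and differs by at most one between neighbors.

\emph{Step one: from levels to columns.} Given a level function, set $c^i:=c_0^i$ if $l(i)=0$. Otherwise let $c^i$ be the menu entry that Lemma~\ref{lem:menu} provides for $z^i_{l(i)}$. Then (C1) holds. For $1\le m\le k$, the triangle inequality gives
\begin{equation}
\label{eq:near}
  l(i)\in\{m-1,m\}\ \Longrightarrow\ d(c^i,z_m^i)\le\rho+S .
\end{equation}
The levels of a clique lie in $\{m-1,m\}$ for some $m$ with $1\le m\le k$. As $z_m$ is robust, \eqref{eq:near} and the Lipschitz property give (C2).

Let $X:=\{i:l(i)<k\}$. Outside $X$, we have $J_i(c^i)\le J_i(z^i)+L_J\rho$. In $X$, the curves $c^i$ and $z^i$ share their initial jet and are $2M$-smooth and $M$-smooth, respectively. Hence $d(c^i,z^i)\le3MT$ and $J_i(c^i)\le J_i(z^i)+3MTL_J$. Summing proves \eqref{eq:glue}, provided that (C3) holds.

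Without connectivity, let $l(i)$ be the smaller of $k$ and the distance from $i$ to $F$ in the neighbor graph. This is a level function, and the proof is complete in that case.

\emph{Step two: levels for connectivity.} For each $1\le m\le k$ and each substep $I_j$, robustness gives a spanning tree $\tree_{m,j}$ whose links have margin at least $L_\preds(\rho+S+Mh)$ under $z_m$ at time $jh$. Its links join neighbors, by (iv). If both ends of such a link have levels in $\{m-1,m\}$, then \eqref{eq:near} keeps their jets within $\rho+S+Mh$ of those of $z_m$ at time $jh$, throughout $I_j$. Therefore:

\smallskip
\noindent $(\ast)$ A link of $\tree_{m,j}$ whose ends have levels in $\{m-1,m\}$ is alive throughout $I_j$.
\smallskip

Call a pair of robots \emph{internal} if they share a cluster. Let $X_{-1}:=F$, and let $H_{0,j}$ be the set of internal links of $E_j$. For $m=0,\dots,k-1$, we construct sets $X_m\supseteq X_{m-1}$ of robots and sets $H_{m+1,j}$ of internal links as follows.

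For each $j$, let $W_{m+1,j}$ consist of the links of $\tree_{m+1,j}$ with no end in $X_{m-1}$. These links are internal, because $F\subseteq X_{m-1}$. At most $\Delta|X_{m-1}|$ links were deleted from a spanning tree, so $W_{m+1,j}$ has at most $1+\Delta|X_{m-1}|$ components on the whole team. Scan the links of $H_{m,j}$, and add a link whenever it joins two different current components. Let $P_{m,j}\subseteq H_{m,j}$ be the set of added links, and put
\[
  H_{m+1,j}:=W_{m+1,j}\cup P_{m,j}.
\]
Then $|P_{m,j}|\le\Delta|X_{m-1}|$, and the ends of every link of $H_{m,j}$ are connected in $H_{m+1,j}$.

Let $X_m$ consist of $X_{m-1}$, its neighbors, and the ends of the links in $P_{m,j}$ for all $j$. There are $T/h$ substeps, so
\[
  |X_m|\le\Delta|X_{m-1}|+\frac{2T}{h}\Delta|X_{m-1}|=B|X_{m-1}| .
\]
Finally, let $l(i)$ be the least $m\ge0$ with $i\in X_m$, or $k$ if there is none. This is a level function, since $X_0$ contains $F$ and each $X_m$ contains the neighbors of $X_{m-1}$. Moreover, $X=X_{k-1}$ has at most $B^k|F|$ elements.

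\emph{Step three: verification of (C3).} By induction, the ends of every internal link of $E_j$ are joined by a path in $H_{k,j}$. This path consists of internal links and so stays in their cluster. It remains to show that each link $a\in H_{k,j}$ is alive throughout $I_j$. We use repeatedly that a link of $H_{m+1,j}$ outside $W_{m+1,j}$ lies in $P_{m,j}\subseteq H_{m,j}$.

Suppose that $a$ lies in none of $W_{1,j},\dots,W_{k,j}$. Then $a\in P_{0,j}\subseteq E_j$. Both its ends have level $0$ and follow the incumbent exactly, so $a$ is alive.

Otherwise, let $m$ be the largest index with $a\in W_{m,j}$. The ends of $a$ lie outside $X_{m-2}$, so their levels are at least $m-1$. If $m<k$, then $a\in P_{m,j}$, so its ends lie in $X_m$ and have levels at most $m$. If $m=k$, this upper bound is trivial. By $(\ast)$, the link is alive.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Sparsity of the cuts.} The $K$ shells \eqref{eq:shell} of a center $q$ are disjoint and lie in $\{p:\|p-q\|<2\lambda\}$. Every point lies in at most $2^n$ of these open cubes. The chosen shells of all centers therefore contain at most $2^nN/K$ starts in total.

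Suppose that two neighbors have different labels, and let $q$ be the earlier one. One of the robots starts within $s_q$ of $q$. The other does not, since its label would otherwise be no later than $q$. Both starts thus satisfy $\bigl|\,\|p-q\|-s_q\bigr|\le R$. Consequently, every robot at distance less than $w$ from $F$ in the neighbor graph starts in a chosen shell.

Without connectivity, $w=k$ and hence $|X|\le2^nN/K$. With connectivity, $w=1$ and hence $|X|\le B^k|F|\le B^k2^nN/K$. In both cases, the choice of $K$ gives
\begin{equation}
\label{eq:small}
  3MTL_J|X|\le L_\Phi\eta .
\end{equation}

\emph{Locality.} The label of a robot depends only on the centers within $2\lambda$ of its start, and hence only on the starts within $4\lambda$. The members of the cluster of robot $i$ start within $4\lambda$ of it, and their neighbors within $4\lambda+R$. Robot $i$ can thus form its cluster problem from the messages sent within $8\lambda+R\le9\lambda=27wKR$. This gives the stated radii. All members of a cluster form the same problem and select the same solution.

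\emph{Cost.} By Proposition~\ref{prop:glue}(i), the committed columns form an agreement that costs no more than the incumbent. Proposition~\ref{prop:glue}(ii) and \eqref{eq:small} give the bound against $z$.

\emph{Work.} The menu is built by listing and sorting at most $|\A_i|^T$ columns and comparing each with at most $C=2^{O(1/S)}$ others. A cube of side $R$ contains at most $\Delta$ starts, so the partition is computed with work polynomial in $wK$. A cluster $V$ lies in a cube of side $4\lambda=12wKR$. Hence $|V|\le\Delta(12wK)^n$, and an axis-parallel slab of width $R$ contains at most $b:=\Delta(12wK)^{n-1}$ of its starts.

With connectivity, we enumerate the at most $C^{|V|}$ choices, which gives the bound in (ii). Without connectivity, we order $V$ by the first coordinate of the starts. Every clique then lies within $b$ consecutive robots. Dynamic programming along this order keeps the cheapest feasible prefix for each choice of the last $b$ columns, and tests a clique when its last member is added. Each robot belongs to at most $2^\Delta$ cliques, so this takes $O(|V|2^\Delta C^{b+1})$ operations. The bound in (i) follows.

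\subsection{Proof of Corollary~\ref{cor:static}}

The first claim combines Theorem~\ref{thm:main} and Proposition~\ref{prop:retime}. For the second, choose $S=\gamma/3$ and $1/h=\lceil3M/\gamma\rceil$. Take $\rho$ to be a sufficiently small constant multiple of $\min\{\gamma,\eta\}$, with $\rho\le\min\{\gamma/3,\eta/2\}$, and run the algorithm with accuracy $\eta/2$. Since $\rho+S+Mh\le\gamma$, every tuple of reference curves with all margins at least $L_\preds\gamma$ is robust. The planner is therefore $(\gamma,\eta)$-accurate. Both $k$ and $B$ are $O(1/\gamma)$, which gives the radii and the work after the menus are built.

It remains to bound the command sets. Resolution $\rho$ requires that, from each state, the commands approximate every $2M_i$-smooth curve on one window with input in $U_i^{\varepsilon_i/2}$ to within a constant multiple of $\rho$~\cite[Def.~2 and Sec.~V-B]{deh}. The count in the proof of Lemma~\ref{lem:menu} divides these curves into $2^{O(1/\rho)}$ classes of the required diameter, and one control per class suffices. With such command sets, the menus take $2^{O(1/\gamma+1/\eta)}$ work, which is within the stated bounds.

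\subsection{Proof of Theorem~\ref{thm:lower}}

Let $y_i(t)$ be the displacement of robot $i$ along the first axis, and write $y_i:=y_i(1)$. In each instance below, keeping the robots still is feasible and serves as the incumbent.

\smallskip
(i) A \emph{chain} consists of unit cubes that start on the first axis with spacing $1+2\gamma$. They obey the separation function $\|p-p'\|-1$, and their other coordinates are confined to $[-1/4,1/4]$. They cannot pass one another, so every feasible solution satisfies
\begin{equation}
\label{eq:chain}
  y_{i+1}\ge y_i-2\gamma .
\end{equation}
A common translation along the axis has all margins at least $2\gamma=L_\preds\gamma$.

Let the planner have radius $r$, and set $b:=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$. Take a chain indexed by $|i|\le\lceil r\rceil+b$, so that $N\le2r+5b$. For a sign $s=\pm1$, the $b$ robots at each end have cost $|y_i-s|$, and all others have cost $\bigl||y_i|-1\bigr|$. Translation by $s$ costs zero.

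The distribution of $y_0$ does not depend on $s$. By reflection, we may assume that $y_0\le0$ with probability at least $1/2$, and take $s=1$. On this event the cost is at least $b/2$. This is clear if the $b$ leftmost robots all have $y_i\le1/2$. Otherwise, the sequence $y_i$ passes from above $1/2$ to at most $0$ as $i$ increases. By \eqref{eq:chain}, it visits each of the intervals $(2\gamma(a-1),2\gamma a]$, $1\le a\le b$. These are disjoint and lie in $(0,1/2]$, so $b$ robots pay at least $1/2$ each.

Accuracy now gives $b/4\le\eta(2r+5b)$. For $\eta\le1/40$, this implies $r\ge b/(16\eta)\ge1/(128\gamma\eta)$.

\smallskip
(ii) Let $q:=\lfloor1/(6\gamma)\rfloor-1\ge3$. The H-tree layout~\cite{leiserson} draws the complete binary tree of depth $q$ in $\Z^2$, with its edges as internally disjoint lattice paths and $O(2^q)$ points in total. After scaling by two, every path has an interior point. Place a robot at each point of the drawing. Along the interior of each path, place a second row of robots, called its \emph{relay}. Then $N\le c_12^q$ for a constant $c_1$, and the density is bounded. Connectivity is the only joint predicate.

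Each of the pairs listed next has the link margin $\min\{8-\|p-p'\|,\varphi\}$, and all other pairs have margin $-1$. Consecutive robots of the drawing, and consecutive robots of a relay, have $\varphi=1$. For a tree edge from a parent $u$ to a child $v$ at depth $a$, the corresponding ends of its relay are linked to $u$ and to $v$ with
\[
  \varphi=2\bigl(y_u(t)-3\gamma a\bigr),\qquad
  \varphi=2\bigl(3\gamma a+2\gamma-y_v(t)\bigr),
\]
respectively. Listed pairs start at distance $1$ and stay within $7$, so the first term of the minimum is always at least $1$. The team is connected exactly when every relay has a live link to its parent or its child. At rest, the links to the children are alive. The leaves have cost $|y_i-1|$, and all other costs are zero.

Let the robots at the tree nodes move with $y_i(t)=t$ while the others stay still. The two values of $\varphi$ at each relay sum to $4\gamma$, so one of them is at least $2\gamma$. This solution has margin $L_\preds\gamma$ and cost zero.

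Form a second instance by giving the root the individual constraint $y(t)\le2\gamma$ for all $t$. In any feasible solution of it, a node at depth $a$ has $y(t)\le3\gamma a+2\gamma$. Indeed, by induction its parent has $y(t)<3\gamma a$, so the relay must be linked to the child. In particular, every leaf has $y_i\le3\gamma(q+1)\le1/2$.

A leaf farther than $r$ from the root acts identically in the two instances, and so pays at least $1/2$ in the first. At most $(2r+1)^2$ leaves lie within $r$ of the root. Accuracy gives
\[
  \tfrac12\bigl(2^q-(2r+1)^2\bigr)\le\eta c_12^q .
\]
For $\eta\le1/(4c_1)$, we obtain $2r+1\ge2^{(q-1)/2}\ge2$. Hence $r\ge2^{(q-1)/2}/4\ge2^{1/(12\gamma)}/12$.

\smallskip
(iii) Take a formula with $m$ clauses as in Section~\ref{sec:lower}, and let $a:=\lceil(4m)^{1/(n-1)}\rceil$. Place its variables and clauses at distinct points of $\{1,\dots,a\}^{n-1}\times\{0\}$. For each occurrence of a variable in a clause, draw a lattice path, called a \emph{wire}. It rises from the variable to some height, runs along the first axis, then along the second if $n=3$, and descends to the clause.

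Two wires \emph{conflict} if they have parallel horizontal segments above the same grid line. A grid line contains $a$ points, each an end of $O(1)$ wires, so a wire conflicts with $O(a)$ others. Greedy coloring assigns heights between $a$ and $O(a)$ that differ for conflicting wires. Every lattice point then lies on $O(1)$ wires, and every wire has between $a$ and $O(a)$ points.

Use one robot for each variable, and one for each point of each wire. The density is bounded, and $N\le c_1ma$ for a constant $c_1$. Every robot has cost $\bigl||y_i|-1\bigr|$. Impose
\[
  2\gamma-|y_i(t)-y_{i'}(t)|\ge0
\]
on consecutive robots of a wire, and on each variable robot and the first robots of its wires. For each clause, impose
\[
  \tfrac14+\max_i s_iy_i(t)\ge0 ,
\]
where $i$ ranges over the last robots of its wires and $s_i=\pm1$ is the sign of the literal. The members of each group start within distance $1$, so all predicates have bounded range.

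If the formula is satisfiable, move each variable robot and its wires with $y(t)=\pm t$, according to a satisfying assignment. All margins are at least $2\gamma$ and the cost is zero.

Conversely, given any feasible solution, call a variable true if its robot has $y_i>0$. Consider a clause that this assignment violates. One of its wires, of sign $s$, ends with $sy_i\ge-1/4$, while its variable robot has $sy_i\le0$. This wire contains a robot with $|y_i|\le1/4$. Indeed, if the last robot does not qualify, then the first robot with $sy_i>0$ does, as consecutive values differ by at most $2\gamma$. All robots within $1/(8\gamma)$ steps of it along the wire have $|y_i|\le1/2$. For $a\ge1/(8\gamma)$, there are at least $1/(8\gamma)$ of them, and each pays at least $1/2$. Different clauses have different wires. If every assignment violates $\delta m$ clauses, every feasible solution therefore costs at least $\delta m/(16\gamma)$.

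Set $\eta:=\delta/(32c_1\gamma a)$, which is at most $\eta_0$ for large $m$. On a satisfiable formula, an accurate planner returns a cost of at most $\eta N\le\delta m/(32\gamma)$. It thus distinguishes the two cases. Finally, $(\gamma\eta)^{1-n}\le c_2m$ for a constant $c_2$ independent of $\gamma$. The stated running time contradicts Gap-ETH if $c_*<c_{\mathrm G}/c_2$.

\subsection{Proof of Proposition~\ref{prop:necessary}}

Let the planner have radius $r$.

(i) Use the chain from the proof of Theorem~\ref{thm:lower}(i). For one of the two signs, some robot pays at least $1/2$ with probability at least $1/2$. The expected maximum is thus at least $1/4$, whereas a solution with margin $L_\preds\gamma$ costs zero and $L_\Phi=1$.

(ii) Take a chain of $N\ge3(r+1)$ robots with costs $|y_i-1|$ and the terminal predicates $|y_i|-1/2\ge0$. The incumbent translates the chain by $-1$. Translation by $+1$ has all margins at least $L_\preds\gamma$ and costs zero.

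In a second instance, the rightmost robot must also satisfy $y_N\le0$. The same incumbent is feasible. Here every feasible solution has $y_N\le-1/2$, and \eqref{eq:chain} together with the terminal predicates forces $y_i\le-1/2$ for all $i$. At least $N-r-1$ robots cannot distinguish the two instances. In the first instance they pay at least $\frac32(N-r-1)\ge N>L_\Phi\eta$ in total.

\end{document}
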